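\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\kl}{kl}
\newcommand{\algo}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{#1}\par #2\end{minipage}}\end{center}}

\title{Learning hidden Markov models in polynomial time\\ via quantum agnostic boosting}
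\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum agnostic boosting learns circuits from quantum examples. We ask whether it can also learn the \emph{distribution} that generates the examples. The learner receives copies of $\sum_{x\in\Sigma^t}\sqrt{D(x)}\ket{x}$ for $t\le n$, where $D(x)$ is the probability that an unknown process begins with $x$. We prove the following.
\begin{enumerate}
\item Every hidden Markov model with $k$ states, in which each reachable state has probability at least $1/K$, can be learned to total variation distance $\eps$ in time $\poly(n,|\Sigma|,k,K,1/\eps)$. No spectral, separation or mixing condition is needed. From classical samples, the case $k=K=2$ is already as hard as learning parity with noise.
\item Under every such unknown distribution, thresholds of decision trees, and hence DNF formulas, are PAC learnable in polynomial time from these states and labeled quantum examples.
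\end{enumerate}
The main tool is a weak agnostic learner for matrix product states that have been divided, amplitude by amplitude, by a known reference state. The reference may itself be highly entangled. We build it from the models already learned for shorter strings, using random restarts, in such a way that the errors of those models do not accumulate.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Learning hidden Markov models.}
Hidden Markov models (HMMs) are a basic description of sequential data with bounded memory. They are also a standard example of a class that needs few samples but appears to need a great deal of time. A two-state automaton can emit uniform bits followed by a noisy parity of some of them, so learning HMMs is at least as hard as learning parity with noise (LPN)~\cite{KMR94,MR05}. Known polynomial-time algorithms exclude such instances by spectral assumptions~\cite{MR05,HKZ12}, or let the learner query the process on prefixes of its choice~\cite{KKMZ23,LM25}. For Boolean functions, Bshouty and Jackson~\cite{BJ95} showed that passive quantum data can sometimes replace queries. The corresponding data for a distribution $D$ is its \emph{quantum sample} $\sum_x\sqrt{D(x)}\ket x$~\cite{AT03}.
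\begin{quote}\centering
\emph{Can hidden Markov models be learned in polynomial time from quantum samples?}
\end{quote}

\paragraph{Boosting on amplitudes.}
Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO25} introduced agnostic boosting for quantum states and applied it to decision trees, DNFs and depth-$3$ circuits. Their targets are phase states, whose amplitudes all have the same magnitude. They also study examples with a randomized label, where the amplitudes are square roots of probabilities. They handle the square root by a Taylor expansion, at the price of an additive error. In an HMM, \emph{every} symbol is a randomized label of the symbols before it. The probabilities have small bond dimension, but their square roots need not.
\begin{quote}\centering
\emph{Can boosting learn a state when only its squared amplitudes have small bond dimension?}
\end{quote}

\subsection{Main results}

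We answer both questions positively for the following class. A distribution $D$ on $\Sigma^n$ has \emph{rank at most $k$} if, for each split of a string into a prefix $x$ and a suffix $y$, the matrix $D(xy)$ has rank at most $k$. It is \emph{$K$-bounded} if $D(xy)\le K\,D(x)D(y)$ for each split.

\paragraph{Boosting relative to an envelope.}
An \emph{envelope} for $D$ is, roughly, a known distribution $\mu$ that covers $D$ up to a polynomial factor $C$, and dominates a product distribution with the same property at every split (Definition~\ref{def:env}). An envelope can be far from $D$. We boost it to any accuracy.

\begin{result}\label{res:boost}
Let $D$ have rank at most $k$. Given a $C$-envelope and quantum samples of $D$, one can find in time $\poly(n,|\Sigma|,k,C,1/\xi)$ a classical circuit for a vector $h$ with $\|h-\sqrt D\|_2\le\xi$.
\end{result}
The formal statement is Theorem~\ref{thm:boost}.

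\paragraph{Learning hidden Markov models.}
Our main result needs no envelope as input. Let $\ket{\psi_t}$ be the quantum sample of the first $t$ symbols of $D$.

\begin{result}\label{res:main}
Let $D$ have rank at most $k$ and be $K$-bounded. Given copies of $\ket{\psi_1},\dots,\ket{\psi_n}$, one can learn $D$ to total variation distance $\eps$ in time $\poly(n,|\Sigma|,k,K,1/\eps)$. The output is a classical circuit that computes next-symbol probabilities.
\end{result}
The formal statement is Theorem~\ref{thm:main}. It covers every $k$-state HMM, possibly time-dependent, whose reachable states have probability at least $1/K$. For a stationary HMM one can take $1/K$ to be the smallest stationary probability. The transition and emission matrices may be singular, and the chain need not mix.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
\multicolumn{2}{|c|}{\textbf{Classical}}&\textbf{Quantum}\\\hline
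\emph{Random samples}&\emph{Conditional queries}&\emph{Quantum samples}\\\hline
LPN-hard for $k=K=2$ \cite{KMR94}&polynomial time \cite{LM25}&polynomial time (\textbf{this work})\\\hline
\end{tabular}
\caption{Learning $k$-state, $K$-bounded HMMs with $k,K,|\Sigma|,1/\eps\le\poly(n)$.}
\end{table}

The result has two limitations. First, the time is polynomial in $K$, whereas the query algorithm of~\cite{LM25} has no such parameter. Second, we use quantum samples of every length $t\le n$, or equivalently the quantum sample of a run stopped at a uniformly random time. Classically, shorter samples are obtained by discarding symbols. Discarding registers of $\ket{\psi_n}$ leaves a mixed state, so here the shorter samples are an additional resource. The LPN-hard instances remain hard classically under both conditions.

\paragraph{PAC learning under an unknown HMM.}
The same tools extend the discriminator argument used in~\cite{BJ95,ADGO25} beyond the uniform distribution (Theorem~\ref{thm:pac}).

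\begin{result}
Let $D$ be as in Result~\ref{res:main}, with $\Sigma=\{0,1\}$. Given also labeled quantum examples, a threshold of $m$ decision trees of size $s$ can be PAC learned under $D$ in time $\poly(n,k,K,m,s,1/\eps)$.
\end{result}

\subsection{Prior works and conceptual challenges}

\subsubsection{In the quantum setting}

\textbf{\emph{1. Matrix product state tomography.}} States of small bond dimension can be learned efficiently~\cite{CPF10}, even agnostically~\cite{BBK25}. This would suffice if the amplitudes were proportional to $D$. In Appendix~\ref{app} we give a distribution with $k,K=\poly(n)$ whose quantum sample needs bond dimension $2^{\Omega(n)}$, even at inverse-polynomial accuracy.

\textbf{\emph{2. Boosting by superposition.}} The state boosting algorithm of~\cite{ADGO25} and its generalization by Arunachalam and Dutt~\cite{AD26} return a short linear combination of the weak learner's outputs. A short combination of parity states or matrix product states has small bond dimension, so the same example applies.

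\textbf{\emph{3. Simulating queries.}} Measuring a prefix of $\ket{\psi_n}$ leaves a quantum sample of a conditional distribution. However, the prefix is random and will typically never be seen again, so this gives only one copy.

\subsubsection{In the classical setting}

Kakade, Krishnamurthy, Mahajan and Zhang~\cite{KKMZ23} introduced the problem of learning low-rank distributions from conditional samples. Liu and Moitra~\cite{LM25} solved it in polynomial time. These algorithms draw many continuations of the same prefix, which we cannot do. One may instead learn one symbol at a time, treating the model of the first $t-1$ symbols as known. The difficulty is that both the error and the size of the model can then grow by a factor at each step. Even a factor of two is too large over $n$ steps.

\paragraph{Our contributions.}
We give a weak agnostic learner that works relative to a non-product reference distribution, and a construction of that reference which stops errors from propagating. To control the size of the model we adapt the filtering method of~\cite{LM25}.

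\subsection{Technical overview}

\paragraph{The discriminator.}
Let $h\ge0$ be the current estimate of $\sqrt D$. The residual $\sqrt D-h$ has the same sign as $D-h^2$ at every string. A large residual therefore correlates with the known vector $h^2/\sqrt\mu$ or with the unknown vector $D/\sqrt\mu$. The latter is a matrix product state divided by a known function. This use of monotonicity comes from algorithms for generalized linear models~\cite{KS09,KKKS11}. It takes the place of the discriminator lemma in~\cite{ADGO25}.

\paragraph{The weak learner.}
We sweep from left to right, as in~\cite{KM93,CPF10,BBK25}. At each cut, $D/\sqrt\mu$ is a low-rank matrix times a known multiplier. The multiplier changes with the cut, so the nested subspaces of those algorithms are not available. Instead we replace the residual at each cut by a ridge regression on a few prefix features. The features are chosen by a weak regularity argument~\cite{FK99}, so that the correlation with $D/\sqrt\mu$ is preserved. All the regressions are contractions in the same norm, and hence their errors add.

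\paragraph{Restarts.}
The weak learner needs a moment bound on $D/\mu$. Small total variation error gives no such bound, because a learned model can be exponentially wrong on a rare set. We let $\mu$ run the learned models but restart at random positions. Some restart pattern places a restart exactly at each position where a model first goes wrong. Each restart costs a fixed polynomial factor, while each failure has probability proportional to the error $\eta$ of the models. For small enough $\eta$ the resulting series converges, to a bound \emph{independent of $\eta$}. We can then learn the next length to an accuracy much better than $\eta$.

\paragraph{Compression.}
The boosted hypothesis calls the earlier models many times. We therefore use it only to fill in a table of fixed polynomial size, and build the new models from that table. The accuracy to spare pays for this step.

\subsection{Outlook}

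\textbf{Related works.} Sweke, Seifert, Hangleiter and Eisert~\cite{SSHE21} gave a cryptographic class of distributions that quantum computers learn efficiently from classical samples. Chen~\cite{Chen26} separated quantum from classical samples for distribution learning relative to an oracle. Juba~\cite{Juba09} studied finite-state quantum sources observed through classical outputs. Ridge regression is also used for state boosting in~\cite{AD26}, there on a list of whole states.

\textbf{Open questions.}
\begin{enumerate}
\item \textbf{\emph{Rare states.}} Can the dependence on $K$ be removed? Our restart argument needs the past to change the probability of a future failure by at most a polynomial factor.
\item \textbf{\emph{A single length.}} Do copies of $\ket{\psi_n}$ alone suffice for polynomial time?
\item \textbf{\emph{Depth-$3$ circuits.}} Are they learnable in quasipolynomial time under an unknown HMM?
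\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Let $d=|\Sigma|\ge2$. Functions on strings are treated as real vectors, and their products, quotients and roots are taken entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm. The marginal of $D$ on an interval $J$ of positions is $D_J$, and we omit $J$ when it is clear. The empty string has probability $1$. \emph{Cut $i$} splits a string after its $i$th symbol. The map $\clip_{[a,b]}$ sends a number to the nearest point of $[a,b]$.

A function is \emph{explicit} if we hold a polynomial-size classical circuit for it. Numbers and gates are computed to polynomially many bits. A function passed to a later step is \emph{defined} as the output of its finite-precision circuit, so rounding errors do not compound, and we suppress them. ``With high probability'' means that the failure probability can be made any inverse polynomial at polynomial cost.

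\subsection{Classes of distributions}
\begin{definition}
A function $W:\Sigma^n\to\R$ has \emph{rank at most $k$} if the matrix $(W(xy))_{x,y}$ has rank at most $k$ at every cut. A distribution $D$ is \emph{$K$-bounded} if $D(xy)\le K\,D(x)D(y)$ at every cut.
\end{definition}
Both properties pass to every marginal $D_J$, by summing over the symbols outside $J$.

An HMM has hidden states $z_0,\dots,z_n\in[k]$. The pair $(x_i,z_i)$ is drawn from a distribution that depends only on $i$ and $z_{i-1}$.

\begin{fact}
The output distribution of an HMM has rank at most $k$. It is $K$-bounded if every nonzero probability $\Pr[z_i=z]$ is at least $1/K$.
\end{fact}
\begin{proof}
At cut $i$ we have $D(xy)=\sum_z\Pr[x,z_i=z]\Pr[z_i=z,y]/\Pr[z_i=z]$, where the sum is over reachable states. Both claims follow.
\end{proof}

\subsection{Learning models}
The learner knows $n,k,K$ and receives copies of $\ket{\psi_t}=\sum_{x\in\Sigma^t}\sqrt{D_{[1,t]}(x)}\ket x$ for $t\le n$. It can measure them to obtain classical samples. It has no state preparation unitary and makes no queries. Its output is an \emph{autoregressive model}: a classical circuit that maps each prefix to a distribution on the next symbol. Such a model can be evaluated and sampled, and its quantum sample can be prepared one symbol at a time~\cite{GR02}.

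In PAC learning, the learner also receives quantum examples $\sum_x\sqrt{D(x)}\ket{x,\varphi(x)}$ of a target $\varphi$. It must output a function that disagrees with $\varphi$ with probability at most $\eps$ under $D$.

\section{Quantum agnostic boosting relative to an envelope}

In this section $D$ is a distribution on $\Sigma^t$, where $t\le n$.

\begin{definition}[Envelope]\label{def:env}
A \emph{$C$-envelope} for $D$ consists of distributions of full support $\mu$ on $\Sigma^t$, $\lambda_i$ on $\Sigma^i$ and $\nu_i$ on $\Sigma^{t-i}$, for $0\le i\le t$. We require $\nu_0=\mu$ and, for all $i$, $x\in\Sigma^i$, $y\in\Sigma^{t-i}$ and $\sigma\in\Sigma$,
\begin{align}
\lambda_i(x)\nu_i(y)&\le C\mu(xy),\tag{E1}\label{E1}\\
\lambda_i(x)&\le C\lambda_{i+1}(x\sigma)\qquad(i<t),\tag{E2}\label{E2}\\
\sum_{x,y}\frac{D(xy)^3}{\lambda_i(x)^2\nu_i(y)^2}&\le C.\tag{E3}\label{E3}
\end{align}
The envelope has \emph{cost} $T$ if these distributions can be evaluated and sampled, and $\ket{\sqrt\mu}$ can be prepared, in time $T$.
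\end{definition}

\begin{theorem}[Weak agnostic learner]\label{thm:weak}
For $\gamma\in(0,1)$ there is $\gamma'\ge1/\poly(n,k,C,1/\gamma)$ such that the following holds. Given a $C$-envelope for $D$ of cost $T$ and copies of an arbitrary real unit vector $r$, Algorithm~1 runs in time $\poly(n,d,k,C,T,1/\gamma)$ and outputs a list of explicit vectors of norm at most $1$. Suppose that some $W$ of rank at most $k$ satisfies
\[
|W|\le D\qquad\text{and}\qquad|\langle W/\sqrt\mu,\,r\rangle|\ge\gamma .
\]
Then, with high probability, some $g$ in the list has $|\langle g,r\rangle|\ge\gamma'$.
\end{theorem}

\begin{theorem}[Boosting]\label{thm:boost}
Let $D$ have rank at most $k$ and let $\xi\in(0,1)$. Given a $C$-envelope of cost $T$ and copies of $\ket{\sqrt D}$, Algorithm~2 runs in time $\poly(n,d,k,C,T,1/\xi)$. With high probability it outputs an explicit $h\ge0$ with $\|h-\sqrt D\|\le\xi$.
\end{theorem}

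\subsection{Useful subroutines and lemmas}

\paragraph{Regression at a cut.}
For $x\in\Sigma^i$ and $y\in\Sigma^{t-i}$ put
\[
M_i(xy)=\sqrt{\lambda_i(x)\nu_i(y)/\mu(xy)}\le\sqrt C .
\]
At cut $i\ge1$ we keep a list of \emph{features} $s_1,s_2,\ldots:\Sigma^i\to\{\pm1\}$. For a coefficient array $c=(c_a(y))_{a,y}$ define
\[
(L_ic)(xy)=M_i(xy)\sqrt{\lambda_i(x)}\sum_a s_a(x)c_a(y),\qquad
N_i=(\id+L_i^\top L_i)^{-1/2},\qquad V_i=L_iN_i .
\]
At cut $0$ the only feature is the constant $1$, so $L_0=\id$, and we set $N_0=V_0=\id$. Every $V_i$ is a contraction. Let $r_0=r$ and $r_i=V_iV_i^\top r_{i-1}$. Equivalently, $r_i=L_ic$ for the array $c$ that attains
\begin{equation}\label{eq:ridge}
\Phi_i=\min_c\big(\|r_{i-1}-L_ic\|^2+\|c\|^2\big)\in[0,1].
\end{equation}
The quantum computer works with the coordinates of these vectors. Put $Z_i=V_i^\top V_{i-1}$ and $z_i=Z_i\cdots Z_1r$, with $z_0=r$. Then $r_i=V_iz_i$.

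\paragraph{The discarded part.}
At a fixed cut $i$, define a vector $e_x$ for each $x\in\Sigma^i$, and their Gram matrix, by
\[
e_x(y)=\frac{M_i(xy)\,(r_{i-1}-r_i)(xy)}{\sqrt{\lambda_i(x)}},\qquad G(x,x')=\langle e_x,e_{x'}\rangle .
\]
In expectations at this cut, $x,x',x_0$ are independent samples of $\lambda_i$. Since $0\preceq V_iV_i^\top\preceq\id$,
\begin{equation}\label{eq:rows}
\E_x\|e_x\|^2=\|M_i\cdot(r_{i-1}-r_i)\|^2\le C .
\end{equation}

\begin{lemma}\label{lem:impl}
Suppose that the features are explicit and each list has at most $S$ of them. For $\delta\in(0,1)$, the following can be found with high probability in time $\poly(n,d,C,T,S,1/\delta)$.
\begin{enumerate}
\item[(i)] A contraction $\widehat Z_i$ with $\|\widehat Z_i-Z_i\|\le\delta$. It is block diagonal with respect to $y\in\Sigma^{t-i}$, and its blocks are explicit functions of $y$.
\item[(ii)] A function $\widehat G$ with $|\widehat G(x,x')-G(x,x')|\le\delta$ for all $x,x'$, using copies of $r$. For fixed $x_0$, the value $\widehat G(x,x_0)$ is computed from $x$ and the feature values on prefixes of $x$ by a circuit of size $\poly(n,d,C,T,S,1/\delta)$.
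\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $Z_i=N_i(L_i^\top L_{i-1})N_{i-1}$, and all three factors are block diagonal in $y$. Write $x^-$ for $x$ without its last symbol, and $s'_b$ for the features at cut $i-1$. The entries in block $y$ are
\begin{align*}
(L_i^\top L_i)_{a,b}&=\E_x\big[M_i(xy)^2s_a(x)s_b(x)\big],\\
(L_i^\top L_{i-1})_{a,(b,\sigma)}&=\E_x\Big[\one[x_i=\sigma]\,M_i(xy)M_{i-1}(xy)
\sqrt{\lambda_{i-1}(x^-)/\lambda_i(x)}\;s_a(x)s'_b(x^-)\Big].
\end{align*}
By \eqref{E1} and \eqref{E2} the integrands are bounded by $C^{3/2}$. Hoeffding's inequality and a union bound over at most $d^n$ suffixes show that one polynomial-size sample of prefixes approximates these entries for all $y$ at once. We store that sample and its feature values. The inverse square root is Lipschitz on matrices $\succeq\id$, so we obtain every block of $N_i$ and $Z_i$ to any inverse-polynomial accuracy. A slight rescaling makes the approximation of $Z_i$ a contraction.

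(ii) Let $z[y]$ be the part of $z_{i-1}$ whose last $t-i$ symbols are $y$. It has $m\le Sd$ coordinates. Since $r_{i-1}-r_i=(V_{i-1}-V_iZ_i)z_{i-1}$, we can write
\[
e_x(y)=\langle\phi(x,y),z[y]\rangle ,
\]
where $\phi(x,y)$ is row $xy$ of $V_{i-1}-V_iZ_i$ multiplied by $M_i(xy)/\sqrt{\lambda_i(x)}$. By \eqref{E1} and \eqref{E2}, $\|\phi(x,y)\|\le2C^{3/2}\sqrt S$. The vector $\phi(x,y)$ is determined by envelope values, the features at $x^-$ and $x$, and the blocks from (i).

To apply $\widehat Z_j$ to a state, compute its block from the suffix register, apply a unitary dilation of that block to the polynomial-dimensional register, and uncompute. Apply $\widehat Z_1,\dots,\widehat Z_{i-1}$ to a copy of $r$ in this way. The branch in which all dilations succeed holds the unnormalized vector $\widehat Z_{i-1}\cdots\widehat Z_1r$. Since all factors are contractions, its distance from $z_{i-1}$ is at most the sum of their errors.

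Now measure $y$, choose $(a,b)\in[m]^2$ uniformly, and measure $(\ket a\bra b+\ket b\bra a)/2$ to get an outcome $o\in[-1,1]$. Record the function
\[
(x,x')\longmapsto m^2\,o\,\phi_a(x,y)\,\phi_b(x',y),
\]
or the zero function if a dilation failed. This is a simple classical shadow~\cite{HKP20}. It is polynomially bounded, and with exact blocks its mean is $\sum_{y,a,b}\phi_a(x,y)\phi_b(x',y)z[y]_az[y]_b=G(x,x')$. The error in the blocks changes the mean by at most $\delta/2$ if (i) is used with enough accuracy. Let $\widehat G$ be the average of polynomially many records. Hoeffding's inequality and a union bound over at most $d^{2n}$ pairs give the claimed accuracy. In each record $y$ is fixed, so its blocks are constants. This gives the size bound.
\end{proof}

\subsection{Algorithm}

Set
\[
R_0=\Big(\frac{4nC}{\gamma}\Big)^2,\qquad
\tau=\Big(\frac{\gamma}{4nkR_0}\Big)^2,\qquad
\vartheta=\frac{\tau^2}{16C^{3/2}},\qquad
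S=1+\Big\lceil\frac{4(1+C)}{\vartheta^2}\Big\rceil .
\]
For $s:\Sigma^i\to\{\pm1\}$ let $v_s=\E_x[s(x)e_x]$, so that $\|v_s\|^2=\E_{x,x'}[s(x)s(x')G(x,x')]$.

\algo{Algorithm 1: Weak agnostic learner}{
For $i=1,\dots,t$, start the list at cut $i$ with the constant $1$ and do the following.
\begin{enumerate}
\item Compute $\widehat G$ for the current lists, with error $\vartheta^2/8$.
\item Draw polynomially many $x_0\sim\lambda_i$. For each one, form $s=\sign\widehat G(\cdot,x_0)$ and estimate $\|v_s\|^2$ to within $\vartheta^2/4$, using $\widehat G$ and samples of $\lambda_i$.
\item If some estimate is at least $\vartheta^2/2$, append that $s$ and return to step 1. Otherwise move to the next cut. Abort if the list exceeds $S$ features.
\end{enumerate}
Output the columns of $\widehat Z_1^\top\cdots\widehat Z_t^\top$.}

\subsection{Structure learning}

We first bound the number of iterations, and then show that little correlation is lost at a cut.

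\begin{claim}\label{cl:reg}
With high probability the algorithm does not abort, and it leaves each cut with $\E_{x,x'}|G(x,x')|<\tau$.
\end{claim}
\begin{proof}
An appended feature $s$ has $\|v_s\|^2\ge\vartheta^2/4$. The vector $u(xy)=M_i(xy)\sqrt{\lambda_i(x)}\,s(x)v_s(y)$ satisfies $\langle u,r_{i-1}-r_i\rangle=\|v_s\|^2$ and $\|u\|^2\le C\|v_s\|^2$. Keep the old coefficients in \eqref{eq:ridge} and give $s$ the coefficient $v_s/(1+C)$. This lowers the objective by at least $\|v_s\|^2/(1+C)$. Since $\Phi_i\in[0,1]$, at most $S-1$ features are appended.

Now suppose $\E|G|\ge\tau$. Put $a(x_0)=\E_x|G(x,x_0)|$ and $\Lambda=4C^{3/2}/\tau$. By \eqref{eq:rows} we have $a(x_0)\le\sqrt C\|e_{x_0}\|$, and points with $\|e_{x_0}\|>\Lambda$ contribute at most $C^{3/2}/\Lambda=\tau/4$ to $\E a(x_0)$. Points with $a(x_0)<\tau/2$ contribute at most $\tau/2$. Hence, with probability at least $\tau/(4\sqrt C\Lambda)$, a sample has both $\|e_{x_0}\|\le\Lambda$ and $a(x_0)\ge\tau/2$. For such a sample,
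\[
\Lambda\|v_s\|\ge\langle v_s,e_{x_0}\rangle=\E_x[s(x)G(x,x_0)]\ge a(x_0)-\vartheta^2/4\ge\tau/4 .
\]
Thus $\|v_s\|\ge\vartheta$, and with high probability the algorithm appends a feature.
\end{proof}

\begin{claim}\label{cl:loss}
Let $W$ have rank at most $k$ with $|W|\le D$, and let $w=W/\sqrt\mu$. If $\E|G|<\tau$ at cut $i$, then $|\langle w,r_{i-1}-r_i\rangle|\le\gamma/(2n)$.
\end{claim}
\begin{proof}
Define $\rho_x(y)=W(xy)/(\lambda_i(x)\sqrt{\nu_i(y)})$. Substituting the definitions gives
\[
\langle w,r_{i-1}-r_i\rangle=\E_x\langle\rho_x,e_x\rangle .
\]
Jensen's inequality and \eqref{E3} give $\E_x\|\rho_x\|^3\le C$. Therefore $\E_x\big[\|\rho_x\|^2\,\one[\|\rho_x\|>R_0]\big]\le C/R_0$. By Cauchy--Schwarz and \eqref{eq:rows}, these prefixes contribute at most $C/\sqrt{R_0}=\gamma/(4n)$.

The vectors $\rho_x$ span a space of dimension at most $k$. Let $\{b_j\}$ be an orthonormal basis for it, and put $\alpha_j(x)=\langle\rho_x,b_j\rangle\one[\|\rho_x\|\le R_0]$. The remaining prefixes contribute $\sum_j\langle b_j,\E_x[\alpha_j(x)e_x]\rangle$. For each $j$,
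\[
\big\|\E_x[\alpha_j(x)e_x]\big\|^2=\E_{x,x'}[\alpha_j(x)\alpha_j(x')G(x,x')]\le R_0^2\tau .
\]
Their total contribution is thus at most $kR_0\sqrt\tau=\gamma/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Summing Claim~\ref{cl:loss} over the cuts gives $|\langle w,r_t\rangle|\ge\gamma/2$. By Cauchy--Schwarz and \eqref{E3} at cut $0$, we have $\|w\|^2\le\sum D^2/\mu\le\sqrt C$. Hence $\|z_t\|\ge\|r_t\|\ge\gamma/(2C^{1/4})$.

At the last cut the suffix is empty, so $z_t$ has at most $S$ coordinates. They are the inner products of $r$ with the columns of $Z_1^\top\cdots Z_t^\top$. Put $\gamma'=\gamma/(4C^{1/4}\sqrt S)$, so that one coordinate has magnitude at least $2\gamma'$. If each $\widehat Z_i$ is computed with error $\gamma'/n$, the corresponding output column has correlation at least $\gamma'$. Every output column has norm at most $1$. Its entry at a string is read off from a product of $t$ explicit matrices of dimension at most $S$, so it is explicit.

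For the running time, note that a feature calls earlier features only on prefixes of its own input. All features can therefore be computed by one circuit. By Lemma~\ref{lem:impl}(ii), each of the at most $nS$ features adds a fixed polynomial number of gates to it.
\end{proof}

\subsection{Boosting: correctness and complexity}

Write $\psi=\sqrt D$ and $F=\sqrt{D/\mu}$. Then $\E_\mu F^2=1$, and $\E_\mu F^6\le C$ by \eqref{E3}. Our hypothesis is $h=\sqrt\mu\,f$ for an explicit $f$ with values in $[0,R]$. Its \emph{loss} is
\[
\|\psi-h\|^2=\E_\mu(F-f)^2 .
\]
Let $\gamma'$ be given by Theorem~\ref{thm:weak} for $\gamma=\xi^3/4$, and set
\[
R=\max\{\sqrt{32C}/\xi^3,\ 1/\gamma'\},\qquad\alpha=\xi^3/(4R).
\]

\algo{Algorithm 2: Boosting relative to an envelope}{
Start with the constant function $f=C^{-1/4}$.
\begin{enumerate}
\item Run Algorithm 1 on the normalized residual $\psi-h$, prepared as in Claim~\ref{cl:res}. Add $g_0=\sqrt\mu\,f^2/(2R)$ to its list.
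\item For each $g$ in the list and each sign, let $f'=\clip_{[0,R]}(f\pm\alpha g/\sqrt\mu)$. Estimate the resulting decrease in loss to within $\alpha^2/8$.
\item If some estimate is at least $\alpha^2/4$, replace $f$ by that $f'$ and return to step 1. Otherwise output $h$.
\end{enumerate}}

H\"older's inequality gives $1=\E_\mu F^2\le(\E_\mu F)^{4/5}C^{1/5}$, so $\E_\mu F\ge C^{-1/4}$. The initial loss is therefore at most $1-C^{-1/2}$, and accepted updates only decrease it. Consequently, throughout the algorithm,
\begin{equation}\label{eq:inv}
\|h\|\le2,\qquad\langle h,\psi\rangle\ge\tfrac12\big(1-\|\psi-h\|^2\big)\ge\tfrac12C^{-1/2}.
\end{equation}

\begin{claim}\label{cl:res}
The loss can be estimated to any inverse-polynomial accuracy in polynomial time. If $\|\psi-h\|\ge\xi$, then for any inverse-polynomial $\delta\le\xi/2$ we can prepare in polynomial time copies of $r'/\|r'\|$, for a fixed real vector $r'$ with $\|r'-(\psi-h)\|\le\delta$.
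\end{claim}
\begin{proof}
Prepare $\ket{\sqrt\mu}$ and rotate a flag qubit so that its amplitude on $\ket0$ is $f(x)/R$. This gives a unitary $U$ whose flagged output is $h/R$. We estimate $\|h\|^2=\E_\mu f^2$ by sampling. Since $\langle h,\psi\rangle\ge0$, a SWAP test between $U\ket0$ and $\ket0\ket\psi$ estimates it. Together these give the loss.

The flagged block of the projector $U\ket0\bra0U^\dagger$ is $hh^\top/R^2$. Let $\widehat a$ estimate $\langle h,\psi\rangle$. A linear combination of unitaries~\cite{CW12} applies $\id-hh^\top/\widehat a$, scaled down by $1+R^2/\widehat a$, to a copy of $\psi$. Up to that scaling the result is $r'=\psi-(\langle h,\psi\rangle/\widehat a)\,h$. By \eqref{eq:inv}, an inverse-polynomial error in $\widehat a$ suffices, and postselection succeeds with inverse-polynomial probability.
\end{proof}
We cap the number of postselection attempts at the bound from this claim. If the cap is reached, we take the list of Algorithm~1 to be empty.

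\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $r=\psi-h$ and suppose $\|r\|\ge\xi$. We show that an update is accepted. Since $F,f\ge0$,
\[
\langle r,D/\sqrt\mu\rangle-\langle r,\sqrt\mu\,f^2\rangle
=\E_\mu\big[(F-f)^2(F+f)\big]\ge\E_\mu|F-f|^3\ge\xi^3 .
\]
One of the two inner products therefore has magnitude at least $\xi^3/2$.

If it is the second, then $|\langle g_0,r\rangle|\ge\alpha$, and $\|g_0\|\le\|h\|/2\le1$. If it is the first, recall that $\|r\|\le1$ and $\|D/\sqrt\mu\|\le C^{1/4}$. For small enough $\delta$, the state $r'/\|r'\|$ satisfies the hypothesis of Theorem~\ref{thm:weak} with $W=D$. The list then contains a vector $g$ with
\[
|\langle g,r\rangle|\ge\gamma'(\xi-\delta)-\delta\ge\gamma'\xi/2\ge\alpha .
\]
In both cases, one choice of sign gives $\|r\mp\alpha g\|^2\le\|r\|^2-\alpha^2$.

It remains to account for clipping. For every real $u$,
\[
(F-\clip_{[0,R]}u)^2\le(F-u)^2+F^2\,\one[F>R].
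\]
The last term has mean at most $C/R^4\le\alpha^2/2$. Some candidate thus decreases the loss by at least $\alpha^2/2$, and an update is accepted.

It follows that $\|\psi-h\|<\xi$ when the algorithm stops. Every accepted update decreases the loss by at least $\alpha^2/8$, so there are at most $8/\alpha^2$ updates. Each uses the old value $f(x)$ at the same input $x$, and adds a fixed polynomial number of gates to the circuit for $f$. The running time is therefore polynomial.
\end{proof}

\section{Learning algorithms}

\begin{theorem}\label{thm:main}
Let $D$ be a $K$-bounded distribution on $\Sigma^n$ of rank at most $k$, and let $\eps\in(0,1)$. Given copies of $\ket{\psi_1},\dots,\ket{\psi_n}$, Algorithm~3 runs in time $\poly(n,d,k,K,1/\eps)$. With probability at least $0.99$ it outputs an autoregressive model $q$ with $\|q-D\|_1\le\eps$.
\end{theorem}

The proof needs two more ingredients. One turns models for shorter intervals into an envelope. The other turns the output of boosting into models of fixed size.

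\subsection{Envelopes from random restarts}

Suppose that for every interval $J\subseteq[1,t-1]$ we have an autoregressive model $q_J$ of full support with
\begin{equation}\label{eq:eta}
\|q_J-D_J\|_1\le\eta,\qquad\text{where }\eta\le\eta_0:=\frac1{72K^3d^4(n+1)^3}.
\end{equation}
Define $q_{[a,t]}$ by appending a uniform symbol to $q_{[a,t-1]}$.

Let $\beta=1/(n+1)$. For an interval $J\subseteq[1,t]$, define $\mu_J$ by the following experiment. Mark each position of $J$ independently with probability $\beta$. Put a uniform symbol at each marked position. Fill each maximal unmarked interval $I$ with an independent sample of $q_I$.

\begin{lemma}[Restart lemma]\label{lem:restart}
For every interval $J\subseteq[1,t]$,
\[
X_J:=\sum_x D_J(x)^3/\mu_J(x)^2\le72d^2 .
\]
Moreover, we obtain a $C$-envelope for $D_{[1,t]}$ with $C=72^2K^3d^6(n+1)$. Its cost is polynomial in $n$, $d$ and the sizes of the models $q_J$.
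\end{lemma}
\begin{proof}
Call $x\in\Sigma^J$ \emph{bad} if $D_J(x)>2d\,q_J(x)$. We claim that bad strings have $D_J$-probability at most $\eta$. If $t\notin J$, even the set where $D_J>2q_J$ has probability at most $2\sum(D_J-q_J)_+=\|D_J-q_J\|_1\le\eta$. If $t\in J$, deleting the last symbol of a bad string gives a string in that set for $J\setminus\{t\}$.

We bound $X_J$ by induction on the length of $J=[a,b]$, starting from $X_\emptyset=1$. Note that $(1-\beta)^n\ge1/3$. If $x$ is not bad, the pattern with no marks gives $\mu_J(x)\ge q_J(x)/3\ge D_J(x)/(6d)$. These strings contribute at most $36d^2$.

If $x$ is bad, write $x=uv$, where $u\in\Sigma^{[a,j]}$ is its shortest bad prefix. Then $u^-$, which is $u$ without its last symbol, is not bad. Patterns whose first mark is at $j$ give
\[
\mu_J(uv)\ge\frac{\beta}{3d}\,q_{[a,j-1]}(u^-)\,\mu_{[j+1,b]}(v)
\ge\frac{\beta}{6d^2}\,D_{[a,j]}(u)\,\mu_{[j+1,b]}(v).
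\]
We also have $D_J(uv)\le K D_{[a,j]}(u)D_{[j+1,b]}(v)$. The strings with a given $j$ therefore contribute at most
\[
K^3\Big(\frac{6d^2}{\beta}\Big)^2\sum_{u\text{ bad}}D_{[a,j]}(u)\;X_{[j+1,b]}
\le36K^3d^4(n+1)^2\eta\cdot72d^2\le\frac{36d^2}{n+1}.
\]
There are at most $n$ values of $j$, so $X_J\le72d^2$.

For the envelope, take $\mu=\mu_{[1,t]}$ and $\nu_i=\mu_{[i+1,t]}$. For $i\ge1$, let $\lambda_i$ be $\mu_{[1,i-1]}$ followed by a uniform symbol. Conditioning on a mark at position $i$ gives $\mu\ge\beta\,\lambda_i\otimes\nu_i$ and $\mu_{[1,i]}\ge\beta\lambda_i$. These imply \eqref{E1} and \eqref{E2}. Since $\sum_\sigma D(u\sigma)^3\le D(u)^3$, the left side of \eqref{E3} is at most
\[
K^3d^2X_{[1,i-1]}X_{[i+1,t]}\le C .
\]
At cut $0$ the three conditions follow directly from the definitions and the bound on $X_{[1,t]}$.

Finally, the probability of any prefix under $\mu_J$ is computed by dynamic programming over the positions of consecutive marks. Each $\mu_J$ is thus an autoregressive model of polynomial size.
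\end{proof}

\subsection{Compressing the hypothesis}

The method of the next lemma, which tracks a bounded combination of reference prefixes and projects in relative entropy after each symbol, is due to Liu and Moitra~\cite{LM25}. We need a version that uses only approximate probabilities, so we prove it in full.

\begin{lemma}\label{lem:compress}
Let $Q$ be a $K$-bounded distribution on $\Sigma^m$ of rank at most $k$, where $m\le n$, and let $\eta\in(0,1)$. There is $\xi_1\ge1/\poly(n,d,k,K,1/\eta)$ with the following property. Suppose we can sample $Q$ and evaluate functions $P_I$ with $\|P_I-Q_I\|_1\le\xi_1$ for all intervals $I$. Then polynomially many samples, evaluations and steps suffice to find, with high probability, an autoregressive model $q$ with $\|q-Q\|_1\le\eta$.

The model has size $\poly(n,d,k,K,1/\eta)$ and makes no calls to the functions $P_I$. All its next-symbol probabilities are at least inverse polynomial.
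\end{lemma}
\begin{proof}
For $a\ge0$ and $b>0$ let $\kl(a,b)=a\log(a/b)-a+b\ge0$, and put $\kl(0,0)=0$. For a prefix $x\in\Sigma^i$ and suffixes $y\in\Sigma^{m-i}$ and $y'\in\Sigma^{m-i-1}$, each of positive probability, define
\[
\kappa_x(y)=\frac{Q(xy)}{Q(x)Q(y)},\qquad
\kappa_x^\sigma(y')=\frac{Q(x\sigma y')}{Q(x)Q(y')} .
\]
Both take values in $[0,K]$. Expectations over suffixes are under the marginals of $Q$. We use a small parameter $\zeta\le1/4$ and a large integer $N$, fixed at the end. Put $B=kK+1$ and $[u]=\max\{u+2\zeta,\zeta\}$.

\emph{Reference prefixes.}
At each cut $i$ draw independent prefixes $x_{i,1},\dots,x_{i,N}$ from $Q$. For $c\in\R^N$ with $\|c\|_1\le k$ let
\[
\ell_c=\sum_jc_j\kappa_{x_{i,j}},\qquad\ell_c^\sigma=\sum_jc_j\kappa^\sigma_{x_{i,j}} .
\]
The cut will be clear from context. The functions $[\ell_c]$ and $[\ell_c^\sigma]$ take values in $[\zeta,B]$.

Call $x$ \emph{spanned} if $\kappa_x=\ell_c$ for some such $c$. Among any $N+1$ vectors in a space of dimension at most $k$, choose a basis of their span with maximum volume. By Cramer's rule, each other vector is a combination of the basis with coefficients in $[-1,1]$. By exchangeability, a fresh random prefix is therefore spanned except with probability $k/(N+1)$.

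\emph{The table.}
At each cut draw a fresh sample $Y_i$ of suffixes. We store estimates of $\kappa_{x_{i,j}}$ on $Y_i$ and of $\kappa^\sigma_{x_{i,j}}$ on $Y_{i+1}$. They are obtained by substituting the functions $P_I$ into the definitions and clipping to $[0,K]$. For independent $x$ and $y'$,
\[
\E\frac{|P(x\sigma y')-Q(x\sigma y')|}{Q(x)Q(y')}\le\xi_1,\qquad
\E\Big|\frac{P(x)}{Q(x)}-1\Big|\le\xi_1,\qquad
\E\Big|\frac{P(y')}{Q(y')}-1\Big|\le\xi_1,
\]
and likewise for $x$ and $y$. By Markov's inequality, all entries have any prescribed inverse-polynomial accuracy once $\xi_1$ is small enough. A tilde denotes a quantity computed from the table.

\emph{The model.}
The state at cut $i$ is a vector $c$ with $\|c\|_1\le k$, initially $(1,0,\dots,0)$. Write $\widehat{\mathbb E}$ for the average over $Y_{i+1}$. The model emits $\sigma$ with probability proportional to $\widetilde\pi_\sigma=\widehat{\mathbb E}\,[\widetilde\ell_c^\sigma]$. It then sets $\widetilde b=[\widetilde\ell_c^\sigma]/\widetilde\pi_\sigma$ and moves to a state $c'$ that solves
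\begin{equation}\label{eq:proj}
\text{minimize }\ \widehat{\mathbb E}\kl(\widetilde\ell_{c'}+2\zeta,\ \widetilde b)
\quad\text{subject to}\quad\|c'\|_1\le k,\quad\widetilde\ell_{c'}\ge-\zeta\text{ on }Y_{i+1}.
\end{equation}
This is a convex program of polynomial size, and its feasible set contains an $\ell_1$-ball of radius $\zeta/K$. We solve it deterministically to exponentially small error. By strong convexity, the resulting values $\widetilde\ell_{c'}$ are exponentially close to the optimal ones. The model uses only the table, and each emission probability is at least $\zeta/(dB)$.

\emph{One step.}
Let $c$ be the state after a prefix $x$, and define its error by $\Delta(x)=\E_y\kl(\kappa_x,[\ell_c])$. Put
\[
p_\sigma=Q(\sigma\mid x),\qquad\pi_\sigma=\E_{y'}\,[\ell_c^\sigma],\qquad b_\sigma=[\ell_c^\sigma]/\pi_\sigma .
\]
With $\omega=Q(\sigma y')/Q(y')\in[0,1]$ we have $\kappa_x^\sigma(y')=\omega\kappa_x(\sigma y')$ and $0\le[\ell_c^\sigma(y')]-\omega[\ell_c(\sigma y')]\le2\zeta$. The function $\kl$ is homogeneous of degree one, and its derivative in the second argument is at most $1$. Using also $\kappa_x^\sigma=p_\sigma\kappa_{x\sigma}$ and $\E\kappa_{x\sigma}=\E b_\sigma=1$, we get
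\begin{equation}\label{eq:chain}
\Delta(x)+2d\zeta\ \ge\ \sum_\sigma\E_{y'}\kl(\kappa_x^\sigma,[\ell_c^\sigma])
=\sum_\sigma\kl(p_\sigma,\pi_\sigma)+\sum_\sigma p_\sigma\E_{y'}\kl(\kappa_{x\sigma},b_\sigma).
\end{equation}

Suppose that $x\sigma$ is spanned, say $\kappa_{x\sigma}=\ell_{c^*}$. If the table error is at most $\zeta/k$, then $c^*$ is feasible in \eqref{eq:proj}. Let $a=\widetilde\ell_{c^*}+2\zeta$ and $b'=\widetilde\ell_{c'}+2\zeta=[\widetilde\ell_{c'}]$. We have the identity
\[
\kl(a,\widetilde b)-\kl(a,b')=\kl(b',\widetilde b)+(a-b')\log(b'/\widetilde b).
\]
The last term has nonnegative average by first-order optimality. Hence $\widehat{\mathbb E}\kl(a,b')\le\widehat{\mathbb E}\kl(a,\widetilde b)$.

We now pass to exact values and true expectations. The functions being averaged are polynomially bounded, and are Lipschitz with polynomial constants in $c,c',c^*$ and the table entries. Apply Hoeffding's inequality on a net of the coefficient vectors, whose logarithmic size is polynomial. A polynomial sample size $|Y_{i+1}|$ and an inverse-polynomial table error then give, simultaneously for all these vectors,
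\[
\E_{y'}\kl(\kappa_{x\sigma}+2\zeta,[\ell_{c'}])\le\E_{y'}\kl(\kappa_{x\sigma}+2\zeta,b_\sigma)+\zeta .
\]
They also ensure that $q(\cdot\mid x)$ is within $\zeta$ in $\ell_1$ of $\overline\pi=\pi/\|\pi\|_1$.

For $a\in[0,K]$ and $b\in[\zeta/B,B/\zeta]$,
\[
|\kl(a+2\zeta,b)-\kl(a,b)|=\Big|\int_a^{a+2\zeta}\log(u/b)\,du\Big|=O(\zeta\log(B/\zeta)).
\]
So the shifts by $2\zeta$ can be removed at this cost. Also $\sum_\sigma\kl(p_\sigma,\pi_\sigma)=\mathrm{KL}(p\|\overline\pi)+\kl(1,\|\pi\|_1)\ge\mathrm{KL}(p\|\overline\pi)$. Substituting into \eqref{eq:chain} yields
\begin{equation}\label{eq:step}
\mathrm{KL}(p\|\overline\pi)+\sum_{\sigma:\ x\sigma\text{ spanned}}p_\sigma\Delta(x\sigma)\le\Delta(x)+\eps_1,
\qquad\eps_1=O\big(\zeta(d+\log(B/\zeta))\big).
\end{equation}

\emph{Summing the errors.}
For a string drawn from $Q$, let $A_i$ be the event that its prefixes of length at most $i$ are all spanned. Initially $\Delta=\kl(1,1+2\zeta)\le2\zeta\le\eps_1$. Taking expectations of \eqref{eq:step} on $A_i$ and telescoping gives $\sum_{i<m}\E[\one[A_i]\,\mathrm{KL}(p\|\overline\pi)]\le2n\eps_1$. A hybrid argument, Pinsker's inequality and Cauchy--Schwarz now give
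\[
\|q-Q\|_1\le\sum_{i<m}\ \E_{x\sim Q_{[1,i]}}\|q(\cdot\mid x)-Q(\cdot\mid x)\|_1
\le2n\sqrt{\eps_1}+n\zeta+2n\Pr[\neg A_m].
\]
The mean of $\Pr[\neg A_m]$ over the reference prefixes is at most $nk/(N+1)$. Choose an inverse-polynomial $\zeta$ so that the first two terms total at most $\eta/2$. By Markov's inequality, a polynomial $N$ makes the last term at most $\eta/2$ with high probability. Then choose the sample sizes $|Y_i|$, and finally $\xi_1$.
\end{proof}

\subsection{Learning hidden Markov models}

\algo{Algorithm 3: Learning a low-rank distribution}{
Set $\eta=\min\{\eps,\eta_0\}$. For $t=1,\dots,n$:
\begin{enumerate}
\item Build an envelope for $D_{[1,t]}$ from the models $q_J$, $J\subseteq[1,t-1]$, by Lemma~\ref{lem:restart}.
\item Run Algorithm 2 on copies of $\ket{\psi_t}$ to obtain $h$.
\item Estimate the interval marginals of $h^2$ by \eqref{eq:marg} below.
\item For each $a\le t$, obtain $q_{[a,t]}$ from Lemma~\ref{lem:compress} with $Q=D_{[a,t]}$. Discard $h$.
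\end{enumerate}
Output $q_{[1,n]}$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain the following invariant. After round $t$, every interval $J\subseteq[1,t]$ has a model $q_J$ with $\|q_J-D_J\|_1\le\eta$, whose size is at most the bound in Lemma~\ref{lem:compress}. The invariant is vacuous for $t=0$.

Suppose it holds after round $t-1$. Lemma~\ref{lem:restart} gives an envelope whose parameter $C$ and cost are bounded by polynomials independent of $t$. For any inverse-polynomial $\xi$, Theorem~\ref{thm:boost} gives $h$ with $\|h-\psi_t\|\le\xi$. By Cauchy--Schwarz, $\|h^2-D_{[1,t]}\|_1\le3\xi$.

For an interval $I=[a,b]\subseteq[1,t]$, draw $N'$ independent pairs $(u_j,v_j)$ from $\mu_{[1,a-1]}\otimes\mu_{[b+1,t]}$, and define
\begin{equation}\label{eq:marg}
P_I(x)=\frac1{N'}\sum_{j=1}^{N'}\frac{h(u_jxv_j)^2}{\mu_{[1,a-1]}(u_j)\,\mu_{[b+1,t]}(v_j)} .
\end{equation}
Replacing $h^2$ by $D_{[1,t]}$ changes $P_I$ by at most $3\xi$ in expected $\ell_1$ norm. After this replacement, each summand has mean $D_I(x)$. We have $D(uxv)\le K^2D(u)D(x)D(v)$, and $\sum D_J^2/\mu_J\le\sqrt{X_J}\le9d$ for every $J$. Each summand therefore has second moment at most $(9dK^2D_I(x))^2$. Summing over $x$,
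\[
\E\|P_I-D_I\|_1\le3\xi+9dK^2/\sqrt{N'} .
\]
For suitable polynomial $1/\xi$ and $N'$, all these errors are at most $\xi_1$ with high probability. Lemma~\ref{lem:compress} then gives the required models $q_{[a,t]}$, which restores the invariant.

The parameters are chosen without circularity. The values $C$ and $\eta$ depend only on $n,d,K,\eps$. The model size and $\xi_1$ are then fixed by Lemma~\ref{lem:compress}, and $\xi$ and $N'$ are chosen last. The cost of finding or evaluating $h$ does not affect the size of any stored model. There are $O(n^3)$ randomized subroutine calls, so giving each failure probability $O(n^{-3})$, with a small enough constant, proves the theorem.
\end{proof}

\subsection{PAC learning thresholds of decision trees}

\begin{theorem}\label{thm:pac}
Let $D$ be as in Theorem~\ref{thm:main}, with $\Sigma=\{0,1\}$. Let $c_1,\dots,c_m$ be $\{0,1\}$-valued decision trees of size at most $s$, let $\ell\in[m]$, and let $\varphi=\sign(\sum_jc_j-\ell+\frac12)$. Given copies of the states $\ket{\psi_t}$ and quantum examples of $\varphi$, one can PAC learn $\varphi$ to error $\eps$ in time $\poly(n,k,K,m,s,1/\eps)$, with probability at least $0.9$.
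\end{theorem}
\begin{proof}
Run Algorithm~3 and keep its last envelope. Let $F=\sqrt{D/\mu}$. As in classical agnostic boosting~\cite{Fel10,KK09}, we maintain an explicit $\theta$ with values in $[-1,1]$, initially $0$. Put
\[
r=(\varphi-\theta)\sqrt D,\qquad\Psi(\theta)=\E_\mu[F(\varphi-\theta)^2].
\]
Then $\Psi(0)\le1$, and $\sign\theta$ has error at most $\|r\|^2$.

To prepare $r$, multiply the amplitude of $\ket{x,b}$ in a quantum example by $(b-\theta(x))/2$ using a flag qubit, and postselect the label on $\ket+$. To estimate $\Psi(\theta)$, note that it is the overlap of a quantum example with the known nonnegative vector $\sum_{x,b}\sqrt{\mu(x)}(b-\theta(x))^2\ket{x,b}$, so a SWAP test applies.

Suppose $\|r\|^2\ge\eps$. We have $\varphi\cdot(\sum_jc_j-\ell+\frac12)\ge\frac12$ everywhere, and $\varphi-\theta=\varphi\,|\varphi-\theta|$. Averaging as in the discriminator lemma~\cite{HMP93} gives some $c\in\{1,c_1,\dots,c_m\}$ with
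\[
|\langle cD/\sqrt\mu,r\rangle|\ge\frac{\E_\mu[|\varphi-\theta|F^3]}{4m}
\ge\frac{\E_\mu[|\varphi-\theta|^3F^3]}{16m}\ge\frac{\|r\|^3}{16m}.
\]
The function $c$ is a sum of at most $s$ conjunctions, so $W=cD$ has rank at most $sk$, and $|W|\le D$. Apply Theorem~\ref{thm:weak} to $r/\|r\|$ with $\gamma=\eps/(16m)$. Its list contains a vector $g$ for which $u=g/\sqrt\mu$ satisfies
\[
\E_\mu u^2\le1,\qquad|\E_\mu[F(\varphi-\theta)u]|\ge\gamma_2:=\gamma'\sqrt\eps .
\]
Set $u$ to zero wherever $|u|>R$. By H\"older's inequality with exponents $6,2,3$, this changes the correlation by at most $2C^{1/6}R^{-2/3}$, which is at most $\gamma_2/2$ for a polynomial $R$. For the appropriate sign, the update $\theta\leftarrow\clip_{[-1,1]}(\theta\pm\gamma_2u/(2R^2))$ then decreases $\Psi$ by at least $\gamma_2^2/(4R^2)$.

As in Algorithm~2, we try every candidate and accept a verified decrease. The process stops after polynomially many rounds, and at that point $\|r\|^2<\eps$.
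\end{proof}

\appendix
\section{Further results: bond dimension of quantum samples}\label{app}

We show that Theorem~\ref{thm:main} cannot be obtained from an algorithm that outputs a matrix product state of polynomial bond dimension. The example has small rank. We do not claim that it is an HMM with few states.

\begin{lemma}
Let $n=2m$ with $m$ divisible by $4$, and let $D(x,y)=2^{-n}\langle x,y\rangle^2/m$ for $x,y\in\{\pm1\}^m$. Then $D$ has rank at most $m^2$ and is $m^3$-bounded. Every state of bond dimension at most $\frac12\binom m{m/2}$ has infidelity $\Omega(m^{-5/2})$ with $\ket{\sqrt D}$.
\end{lemma}
\begin{proof}
The function $\langle x,y\rangle^2$ is a sum of $m^2$ parities, which gives the rank bound. Relative to the uniform distribution, $D$ has density at most $m$. Averaging over a nonempty set of coordinates randomizes at least one product $x_jy_j$, so each proper marginal has density at least $1/m$. Hence $D$ is $m^3$-bounded.

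Let $g(z)=|\sum_jz_j|$ for $z\in\{\pm1\}^m$. The amplitude at $(x,y)$ is proportional to $g(x_1y_1,\dots,x_my_m)$. The squared Schmidt coefficients at the middle cut are therefore $\widehat g(A)^2/m$, for $A\subseteq[m]$.

Let $b$ be the indicator of $\sum_jz_j=0$, and let $z^{\oplus j}$ be $z$ with coordinate $j$ flipped. Direct calculation gives
\[
\sum_j\big(g(z^{\oplus j})-g(z)\big)=-2g(z)+2m\,b(z).
\]
Taking Fourier coefficients, $(1-|A|)\,\widehat g(A)=m\,\widehat b(A)$. For $|A|=m/2$, the coefficient of $u^{m/2}$ in $(1-u)^{m/2}(1+u)^{m/2}$ shows that $|\widehat b(A)|=2^{-m}\binom{m/2}{m/4}$. These $\binom m{m/2}$ sets thus have equal Schmidt weights, with total at least
\[
\frac4m\binom m{m/2}4^{-m}\binom{m/2}{m/4}^2=\Omega(m^{-5/2}).
\]
The best approximation of Schmidt rank at most $\frac12\binom m{m/2}$ omits at least half of them.
\end{proof}

\end{document}
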